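# Strong convergence for split equality problems beyond demicontractivity and monotonicity: the exact range of the constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Batra et al. gave a strongly convergent inertial algorithm for split equality problems whose constraints are monotone inclusions, inverse strongly monotone variational inequalities, and fixed point problems for κ-demicontractive mappings with κ < 1. We extend their conclusion to nonmonotone constraints. A constraint may be maximally μ-hypomonotone and satisfy a weak Minty inequality with constant ρ at the solutions, provided that ρμ < 1. For an ℓ-Lipschitz κ-demicontractive mapping with κ, ℓ ≥ 1, this reads (κ − 1)(ℓ − 1) < 2.

Suppose that the problem is solvable, that the constraints are demiclosed at zero, and that only finitely many of them require forward steps with a Lipschitz operator. Then an inertial viscosity algorithm without inner loops converges strongly. A projection variant with growing memory needs neither this finiteness nor demiclosedness, but only closedness at zero.

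The range is exact. If ρμ ≥ 1, then in a separable infinite-dimensional Hilbert space no measurable method, deterministic or randomized, that uses values and resolvents of the operator converges even weakly to a solution on all affine instances. The same argument shows that the adjoints of the coupling operators are indispensable.

**Mathematics Subject Classification:** 47H05; 47H09; 47J25; 49J40; 65J10

**Keywords:** Split equality problems; Variational inequality problems; Variational inclusion problems; Demicontractive operators; Weak Minty condition

## 1 Introduction

Let $Q$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $L:H\to H$. The variational inequality problem of Stampacchia [1] asks for $x\in Q$ with $\langle Lx,p-x\rangle\ge0$ for all $p\in Q$. In terms of the normal cone $N_Q$, it reads $0\in(L+N_Q)x$. A variational inclusion $0\in Kx$ and a fixed point problem $0=(I-S)x$ have the same form $0\in Mx$. We call each such condition a *constraint*.

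Split problems link constraints in different spaces through linear operators. They originate with Censor and Elfving [2], and the split equality form is due to Moudafi [3]. Step sizes that avoid operator norms were developed by López et al. [4] and Zhao [5]. Chang et al. [6] treated infinite families of inclusions. Izuchukwu et al. [7] treated variational inequalities together with countably many demicontractive-type mappings. Chang, Wang and Qin [8] reached the demicontractive constant $\kappa=1$ for Lipschitz mappings.

Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators between real Hilbert spaces. Given countable families of constraints in $H_1$ and $H_2$, we seek a point of

$$\Gamma=\{(x,y):\ 0\in M_ix\ (i\in\mathcal I^x),\quad 0\in M_iy\ (i\in\mathcal I^y),\quad Ax=By\}.\tag{1.1}$$

In 2024, Batra et al. [9, Theorem 3.4] combined inertia [10] with viscosity approximation [11] to obtain strong convergence for (1.1). They allow infinitely many maximal monotone operators, finitely many inverse strongly monotone variational inequalities, and finitely many $\kappa$-demicontractive mappings $S$ with $\kappa<1$ and $I-S$ demiclosed at zero. As printed, their conditions require some parameters both to stay away from zero and to tend to zero. We compare with the intended statement and do not use it in any proof.

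These results rest on the inequality

$$\langle v,s-q\rangle\ge-\rho\|v\|^2\qquad\text{whenever }v\in Ms,\tag{1.2}$$

at solutions $q$, with $\rho\le0$. For $M=I-S$ one has $\rho=(\kappa-1)/2$. With $\rho>0$, (1.2) is the weak Minty condition of Diakonikolas et al. [12], under which solutions may repel the usual iterations.

It is known that exact resolvents with a sufficiently large parameter overcome this difficulty; see [13–15], and [16] for recent nonmonotone splitting methods. For methods that only evaluate a $\Lambda$-Lipschitz operator, the admissible range has grown in stages:

- $\rho\Lambda<1/2$, by Pethick et al. [17], and by Böhm [18] with one evaluation per iteration;
- $\rho\Lambda<1-1/e$, by Fan et al. [19], with several exploration steps per iteration;
- $\rho\Lambda<1$, by Alacaoglu et al. [20] and Pethick et al. [21], with an inner loop that approximates a resolvent.

The last two papers are the closest to ours. They treat a single inclusion, and under (1.2) they chiefly estimate residuals.

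We prove strong convergence for (1.1) in the range $\rho\mu<1$, where $\mu\le\Lambda$ is only a one-sided Lipschitz constant. No inner loop is needed (Theorems 3.4 and 3.6). The first theorem assumes demiclosedness, (1.2) at all solutions, and finitely many constraints with forward steps. The second uses growing memory, and it assumes only closedness at zero and (1.2) at one solution. We then show that in infinite dimensions no method based on values and resolvents can handle $\rho\mu\ge1$ (Theorem 3.9). We know of no earlier result that excludes all such methods.

Several ingredients are borrowed. Stepping along an element of the graph at an approximate resolvent point is the idea of Solodov and Svaiter [22], also used in [21]. The update (3.2) has the form introduced by Johnstone and Eckstein [23] for cocoercive operators. Theorem 3.6 uses the shrinking projection argument of [24, 25]. The negative result is in the spirit of Seidman's example [26], which concerns one particular method, and of Hansen's study of the number of limits that a computation requires [27].

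## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $P_C$ for the metric projection onto $C$, and $J_\theta^M=(I+\theta M)^{-1}$.

**Definition 2.1** Let $\kappa\ge0$. A mapping $S:H\to H$ with a fixed point is *$\kappa$-demicontractive* if

$$\|Sx-q\|^2\le\|x-q\|^2+\kappa\|x-Sx\|^2\qquad(x\in H,\ q\in\operatorname{Fix}S).$$

We do not require $\kappa<1$. Expanding the left side shows that this is (1.2) for $M=I-S$ and $\rho=(\kappa-1)/2$.

**Definition 2.2** Let $M:H\to2^H$.

(i) $M$ is *(maximally) $\mu$-hypomonotone* if $M+\mu I$ is (maximal) monotone.

(ii) A point $q\in H$ is a *$\rho$-Minty point* of $M$ if (1.2) holds.

(iii) $M$ is *demiclosed at zero* if $v_n\in Ms_n$, $v_n\to0$ and $s_n\rightharpoonup s$ imply $0\in Ms$. It is *closed at zero* if this implication holds when $s_n\to s$.

**Lemma 2.3** [28]

(i) *For nonempty closed convex $C$ and $p\in C$, one has $\langle u-P_Cu,p-P_Cu\rangle\le0$ and $\|p-P_Cu\|^2\le\|p-u\|^2-\|P_Cu-u\|^2$.*

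(ii) *If $K$ is maximal monotone and $\theta>0$, then $J_\theta^K$ is everywhere defined, single-valued and nonexpansive. The graph of $K$ is closed, and $K$ is demiclosed at zero.*

(iii) *The sum of a maximal monotone operator and a monotone Lipschitz mapping on $H$ is maximal monotone.*

For $m\in\mathbb R^{\mathbb N}$, let $\mathcal N(m)$ be the law of a sequence of independent normal variables with means $m_k$ and variance one. Put $d_{TV}(P,P')=\sup_F|P(F)-P'(F)|$.

**Lemma 2.4** (Cameron–Martin, see [29]) *If $m-m'\in\ell^2$, then $\mathcal N(m)$ and $\mathcal N(m')$ are mutually absolutely continuous, and $d_{TV}(\mathcal N(m),\mathcal N(m'))\le\|m-m'\|_{\ell^2}$.*

The next lemma is a variant of the subsequence argument of Maingé [30].

**Lemma 2.5** *Let $\{V_n\}\subset[0,\infty)$ and $\{b_n\}\subset\mathbb R$ be bounded, and let $E_n\ge0$. Let $a_n\in(0,1)$ with $a_n\to0$ and $\sum a_n=\infty$. Assume that, for large $n$,*

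$$V_{n+1}\le(1-a_n)V_n+a_nb_n-E_n.$$

*Assume also that $\limsup_kb_{n_k}\le0$ whenever $n_k\to\infty$ and $E_{n_k-l}\to0$ for every fixed $l\ge0$. Then $V_n\to0$.*

*Proof* Suppose that $V=\limsup V_n>0$. If $n_k\to\infty$ and $V_{n_k+1}\to V$, then

$$\sum_{j=0}^lE_{n_k-j}\le V_{n_k-l}-V_{n_k+1}+o(1).$$

The left side therefore tends to zero, and so $\limsup b_{n_k}\le0$. Consequently there are $N$ and $t\in(V/2,V)$ such that $b_n\le V/4$ whenever $n\ge N$ and $V_{n+1}\ge t$.

For such $n$, the recursion gives first $V_n\ge V_{n+1}\ge t$ and then $V_n\ge V_{n+1}+a_nV/4$. There are arbitrarily large $n$ with $V_{n+1}\ge t$. Backward induction from any of them yields $V_N\ge\frac V4\sum_{l=N}^na_l$, which contradicts $\sum a_l=\infty$. □

## 3 Main results

Regard $H_1$ and $H_2$ as orthogonal subspaces of $\mathcal H=H_1\times H_2$. Put $G(x,y)=Ax-By$, so that $G^*r=(A^*r,-B^*r)$. Index the constraints by $\mathcal I\subset\{1,2,\dots\}$, and let $\pi_i$ be the projection of $\mathcal H$ onto the space in which $M_i$ acts. Each constraint comes with a number $\rho_i$ and has one of three types.

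**(a)** $M_i=I-S_i$, where $S_i$ is an arbitrary mapping, and $\rho_i<0$.

**(b)** $M_i$ is maximally $\mu_i$-hypomonotone, with $\rho_i,\mu_i\ge0$ and $\rho_i\mu_i<1$.

**(c)** $M_i=L_i+K_i$, where $K_i$ is maximal monotone and $L_i$ is $\Lambda_i$-Lipschitz and $\mu_i$-hypomonotone, with $\rho_i,\mu_i\ge0$ and $\rho_i\mu_i<1$.

The resolvent of $M_i$ is used only for type (b). Type (c), which is handled by forward steps, contains variational inequalities ($K_i=N_Q$) and Lipschitz fixed point problems ($L_i=I-S_i$, $K_i=0$). Define

$$\Gamma_0=\{z\in\mathcal H:\ Gz=0\text{ and }\pi_iz\text{ is a }\rho_i\text{-Minty point of }M_i\text{ for all }i\in\mathcal I\}.$$

We now attach parameters to each constraint, omitting the index $i$. For type (a), put $\lambda=0$. For types (b) and (c), choose $\lambda>\rho$ with $\lambda\mu<1$. In all cases

$$c=\lambda-\rho>0.$$

Put $\vartheta=0$ for types (a) and (b). For type (c), choose $\beta\in(0,1]$ such that

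$$\vartheta:=\big[(1-\beta)^2+2\beta(1-\beta)\lambda\mu+\beta^2\lambda^2\Lambda^2\big]^{1/2}<1.\tag{3.1}$$

Any $\beta\le(1-\lambda\mu)/(1+\lambda^2\Lambda^2)$ will do, since then $\vartheta^2\le1-\beta(1-\lambda\mu)$.

The *update at $h$* of a pair $(s,v)$ with $v\in Ms$ is a new pair $(s^+,v^+)$. For type (a) it is $(h,h-Sh)$. For type (b) it is given by $s^+=J_\lambda^Mh$ and $v^+=(h-s^+)/\lambda$. For type (c), with $\theta=\beta\lambda$, it is given by

$$r=(1-\beta)s+\beta h-\theta Ls,\qquad s^+=J_\theta^Kr,\qquad v^+=Ls^++\frac{r-s^+}{\theta}.\tag{3.2}$$

Only type (c) uses the old pair. If $Ls$ is stored, (3.2) costs one new value of $L$ and one resolvent of $K$.

**Algorithm 3.1** Let $\psi:\mathcal H\to\mathcal H$ be a contraction with constant $\nu\in[0,1)$. Choose finite blocks $\mathcal I_n\subset\mathcal I$ and parameters as follows.

(C1) For each $i$ there is $m_i$ such that $i$ belongs to at least one of any $m_i$ consecutive blocks.

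(C2) The number $\alpha\in(0,1)$ satisfies $\vartheta_i\le\alpha^{m_i}$ for all $i$. The weights $\eta_0,\eta_i>0$ satisfy $\eta_0+\sum_{i\in\mathcal I_n}\eta_i\le1-\alpha$ for all $n$.

(C3) $\sigma_n\in(0,1)$, $\sigma_n\to0$, $\sum\sigma_n=\infty$, $\tau_n\ge0$ and $\tau_n/\sigma_n\to0$.

Take $z_0,z_1\in\mathcal H$ and, for each constraint of type (c), a pair with $v_{0,i}\in M_is_{0,i}$. At step $n\ge1$, choose $\gamma_n\ge0$ with $\gamma_n\|z_n-z_{n-1}\|\le\tau_n$ and compute

$$\begin{cases}
w_n=z_n+\gamma_n(z_n-z_{n-1}),\\
h_n=\sigma_n\psi(z_n)+(1-\sigma_n)w_n,\\
(s_{n,i},v_{n,i})=\text{the update of }(s_{n-1,i},v_{n-1,i})\text{ at }\pi_ih_n\quad(i\in\mathcal I_n),\\
z_{n+1}=h_n-\eta_0g_n-\sum_{i\in\mathcal I_n}\eta_ic_iv_{n,i}.
\end{cases}\tag{3.3}$$

The pairs with $i\notin\mathcal I_n$ are left unchanged. Here $g_n=0$ if $Gh_n=0$, and otherwise

$$g_n=\frac{2\|Gh_n\|^2}{\|G^*Gh_n\|^2}\,G^*Gh_n.$$

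**Remark 3.2** The vector $g_n$ is well defined because $\langle G^*Gh,h\rangle=\|Gh\|^2$. The norms of $A$ and $B$ are not needed.

If only finitely many constraints have type (c), then (C1) and (C2) can be met with at most one constraint per step. Activate $i$ when $n$ is an odd multiple of $2^{i-1}$, so that $m_i=2^i$. Then take $\alpha$ close to $1$ and all weights equal to $(1-\alpha)/2$.

**Lemma 3.3**

(i) *The updates are well defined and $v^+\in Ms^+$. For types (a) and (b), $s^++\lambda v^+=h$. For type (c),*

$$\|h-s^+-\lambda v^+\|\le\vartheta\,\|h-s-\lambda v\|.\tag{3.4}$$

(ii) *If $\langle v,s-p\rangle\ge-\rho\|v\|^2$, then for every $h$,*

$$\langle v,h-p\rangle\ge c\|v\|^2-\|v\|\,\|h-s-\lambda v\|.\tag{3.5}$$

(iii) *The set $\Gamma_0$ is closed and convex, and $\Gamma_0\subset\Gamma$.*

*Proof* For types (b) and (c), $M+\mu I$ is maximal monotone and

$$I+\lambda M=(1-\lambda\mu)\Big(I+\frac{\lambda}{1-\lambda\mu}(M+\mu I)\Big).$$

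Hence $J_\lambda^M$ is everywhere defined and single-valued.

(i) Only (3.4) needs an argument. The mapping $T=(1-\beta)I-\theta L$ is $\vartheta$-Lipschitz, as one sees by expanding $\|Tx-Ty\|^2$. Since $r=Ts+\beta h$, formula (3.2) gives

$$\beta(h-s^+-\lambda v^+)=\beta h+Ts^+-r=Ts^+-Ts.$$

Next, $v-Ls\in Ks$, so $s=J_\theta^K(s+\theta v-\theta Ls)$. By nonexpansiveness,

$$\|s^+-s\|\le\|r-s-\theta v+\theta Ls\|=\beta\|h-s-\lambda v\|.$$

These two relations imply (3.4).

(ii) Write $h-p=(s-p)+\lambda v+(h-s-\lambda v)$ and take the inner product with $v$.

(iii) The set $\Gamma_0$ is defined by continuous linear equations and inequalities, so it is closed and convex. Let $p$ be a $\rho$-Minty point of $M$. For each type there is a pair with $v\in Ms$ and $s+\lambda v=p$. Then (3.5) with $h=p$ gives $v=0$, and hence $0\in Mp$. □

**Theorem 3.4** *Suppose that only finitely many constraints have type (c) and that $\Gamma_0\ne\emptyset$. Let $z_n=(x_n,y_n)$ be generated by Algorithm 3.1.*

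(i) *The sequence $\{z_n\}$ is bounded. If $\sigma_n=O(1/n)$, then for each $i$,*

$$\min_{N\le n\le2N,\ i\in\mathcal I_n}\big(\|Gh_n\|+\|v_{n,i}\|+\|s_{n,i}-\pi_ih_n\|\big)=O(N^{-1/2}).$$

(ii) *If $\Gamma_0=\Gamma$ and every $M_i$ is demiclosed at zero, then $\{z_n\}$ converges strongly to the unique $z^*\in\Gamma$ with $z^*=P_\Gamma\psi(z^*)$.*

*Proof* Fix $q\in\Gamma_0$. Write $h_n=z_n+\sigma_nu_n$, where

$$u_n=\psi(z_n)-z_n+\xi_n,\qquad \xi_n=\frac{(1-\sigma_n)\gamma_n}{\sigma_n}(z_n-z_{n-1})\to0.$$

Put

$$d_n=h_n-z_{n+1},\qquad D_n=\eta_0\|g_n\|^2+\sum_{i\in\mathcal I_n}\eta_ic_i^2\|v_{n,i}\|^2,\qquad e_{n,i}=\|\pi_ih_n-s_{n,i}-\lambda_iv_{n,i}\|.$$

The Cauchy–Schwarz inequality, (C2) and the definition of $g_n$ give

$$\|d_n\|^2\le(1-\alpha)D_n,\qquad 2\|Gh_n\|\le\|G\|\,\|g_n\|.\tag{3.6}$$

*Step 1: one scalar sequence bounds all the errors.* Let $t_1$ be the maximum of $\|\pi_iz_1-s_{0,i}-\lambda_iv_{0,i}\|$ over the constraints of type (c), or zero if there are none. Define

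$$f_n=t_n+\sigma_n\|u_n\|,\qquad t_{n+1}=\alpha f_n+\|d_n\|.$$

We claim that

$$e_{n,i}\le\alpha f_n\qquad(i\in\mathcal I_n).\tag{3.7}$$

For types (a) and (b) the left side is zero. Let $i$ have type (c). Put $\delta_1=f_1$, and for $k\ge2$ put

$$\delta_k=\|d_{k-1}\|+\sigma_k\|u_k\|\ge\|h_k-h_{k-1}\|.$$

Then $f_n=\sum_{k=1}^n\alpha^{n-k}\delta_k$. With the convention $e_{0,i}=0$, we have $e_{k,i}\le e_{k-1,i}+\delta_k$ for all $k\ge 1$. By (3.4), the right side may be multiplied by $\vartheta_i$ when $i\in\mathcal I_k$.

If $i\in\mathcal I_n$, then (C1) shows that $i$ is activated at least $1+\lfloor(n-k)/m_i\rfloor\ge(n-k+1)/m_i$ times during steps $k,\dots,n$. Since $\vartheta_i\le\alpha^{m_i}$, we obtain $e_{n,i}\le\sum_{k=1}^n\alpha^{n-k+1}\delta_k$. This is (3.7).

*Step 2: a descent inequality.* Since $Gq=0$, we have $2\langle g_n,h_n-q\rangle=\|g_n\|^2$. For $i\in\mathcal I_n$, (3.5) gives

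$$2c_i\langle v_{n,i},h_n-q\rangle\ge2c_i^2\|v_{n,i}\|^2-2c_i\|v_{n,i}\|e_{n,i}\ge c_i^2\|v_{n,i}\|^2-e_{n,i}^2.$$

Thus $2\langle d_n,h_n-q\rangle\ge D_n-(1-\alpha)\alpha^2f_n^2$ by (3.7). With (3.6), this yields

$$\|z_{n+1}-q\|^2\le\|h_n-q\|^2-\alpha D_n+(1-\alpha)\alpha^2f_n^2.\tag{3.8}$$

By convexity of the square,

$$t_{n+1}^2\le\alpha f_n^2+\frac{\|d_n\|^2}{1-\alpha}\le\alpha f_n^2+D_n.\tag{3.9}$$

Fix $\omega\in(\alpha^2,\alpha)$ and set

$$V_n=\|z_n-q\|^2+\omega t_n^2,\qquad\omega'=\alpha\omega+(1-\alpha)\alpha^2<\omega.$$

Adding $\omega$ times (3.9) to (3.8), we get

$$V_{n+1}\le\|h_n-q\|^2-(\alpha-\omega)D_n+\omega'f_n^2.$$

Let $\varepsilon=\min\{\alpha-\omega,(\omega-\omega')/3\}$. Since $\omega'<\omega-2\varepsilon$, Young's inequality gives a constant $C\ge1$ with

$$\omega'f_n^2\le(\omega-2\varepsilon)t_n^2+(C-1)\sigma_n^2\|u_n\|^2.$$

Therefore

$$V_{n+1}\le V_n-\varepsilon D_n-2\varepsilon t_n^2+2\sigma_n\langle u_n,z_n-q\rangle+C\sigma_n^2\|u_n\|^2.$$

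Put $p_n=\psi(q)-q+\xi_n$. Then

$$\langle u_n,z_n-q\rangle\le-(1-\nu)\|z_n-q\|^2+\langle p_n,z_n-q\rangle,\qquad\|u_n\|^2\le8\|z_n-q\|^2+2\|p_n\|^2.$$

For large $n$ we have $8C\sigma_n\le1-\nu$ and $\omega\sigma_n\le\varepsilon$. For these $n$,

$$V_{n+1}\le\big(1-(1-\nu)\sigma_n\big)V_n+\sigma_nb_n-E_n,\tag{3.10}$$

where

$$b_n=2\langle p_n,z_n-q\rangle+2C\sigma_n\|p_n\|^2,\qquad E_n=\varepsilon(D_n+t_n^2).$$

*Step 3: proof of (i).* The sequence $\{p_n\}$ is bounded, so $b_n\le\frac{1-\nu}{2}(V_n+C')$ for some constant $C'$. By (3.10), $V_{n+1}\le\max\{V_n,C'\}$ for large $n$. Hence $\{V_n\}$, $\{z_n\}$, $\{u_n\}$ and $\{b_n\}$ are bounded. By (3.6) and (3.7), there are constants $C_i$ such that

$$\big(\|Gh_n\|+\|v_{n,i}\|+\|s_{n,i}-\pi_ih_n\|\big)^2\le C_i(E_n+\sigma_n^2)\qquad(i\in\mathcal I_n).\tag{3.11}$$

If $\sigma_n=O(1/n)$, summing (3.10) shows that $\sum_{n=N}^{2N}(E_n+\sigma_n^2)$ is bounded in $N$. The index $i$ is activated at least $\lfloor N/m_i\rfloor$ times in this range, and (i) follows.

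*Step 4: proof of (ii).* By Lemma 3.3(iii), $\Gamma$ is closed and convex. The contraction $P_\Gamma\psi$ thus has a unique fixed point $z^*$, and we take $q=z^*$.

Let $n_k\to\infty$ be such that $E_{n_k-l}\to0$ for every $l\ge0$. Pass to a subsequence along which $b_{n_k}$ tends to its upper limit and $z_{n_k}\rightharpoonup\bar z$. By (3.6), $d_{n_k-l}\to0$ for every $l$. Since also $h_n-z_n\to0$, we get $h_{n_k-l}-z_{n_k}\to0$ for every $l$. Moreover $Gh_{n_k}\to0$, so $G\bar z=0$.

Fix $i$, and choose $n_k'\in(n_k-m_i,n_k]$ with $i\in\mathcal I_{n'_k}$. By (3.11), $v_{n'_k,i}\to0$ and $s_{n'_k,i}\rightharpoonup\pi_i\bar z$. Demiclosedness gives $0\in M_i\pi_i\bar z$. Hence $\bar z\in\Gamma$, and Lemma 2.3(i) yields

$$\lim_kb_{n_k}=2\langle\psi(z^*)-z^*,\bar z-z^*\rangle\le0.$$

Lemma 2.5, applied to (3.10) with $a_n=(1-\nu)\sigma_n$ and with $b_n/(1-\nu)$ in place of $b_n$, shows that $V_n\to0$. □

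For nonmonotone operators, demiclosedness and the equality $\Gamma_0=\Gamma$ are real restrictions. Both can be avoided by storing the half-spaces that the updates produce.

**Algorithm 3.5** Choose $u\in\mathcal H$, finite blocks $\mathcal I_n$, and initial pairs as before. Put $C_1=\mathcal H$. At step $n$, let $h_n=P_{C_n}u$, update the pairs with $i\in\mathcal I_n$ at $\pi_ih_n$, and set

$$C_{n+1}=\big\{z\in C_n:\ \langle G^*Gh_n,z\rangle\le0,\ \ \langle v_{n,i},s_{n,i}-\pi_iz\rangle\ge-\rho_i\|v_{n,i}\|^2\ \ (i\in\mathcal I_n)\big\}.$$

**Theorem 3.6** *Allow countably many constraints of each type. Suppose that $\Gamma_0\ne\emptyset$, that every index lies in infinitely many blocks, and that the constraints of type (a) are closed at zero. Then the sequence $\{h_n\}$ of Algorithm 3.5 converges strongly to a point of $\Gamma$. If $\Gamma_0=\Gamma$, the limit is $P_\Gamma u$.*

*Proof* The closed convex sets $C_n$ decrease and contain $\Gamma_0$. Hence $\|h_n-u\|$ is nondecreasing and at most $\operatorname{dist}(u,\Gamma_0)$. For $l\ge n$, Lemma 2.3(i) gives

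$$\|h_l-h_n\|^2\le\|h_l-u\|^2-\|h_n-u\|^2.$$

So $h_n$ converges to some $\bar z\in\bigcap_nC_n$. From $\langle Gh_n,G\bar z\rangle\le0$ we get $G\bar z=0$.

Fix $i$, let $n_1<n_2<\cdots$ be its activation times, and define $e_{n,i}$ as above. By Lemma 3.3(i),

$$e_{n_k,i}\le\vartheta_i\big(e_{n_{k-1},i}+\|h_{n_k}-h_{n_{k-1}}\|\big),$$

so $e_{n_k,i}\to0$. Since $\bar z\in C_{n_k+1}$, inequality (3.5) applies with $p=\pi_i\bar z$ and gives

$$c_i\|v_{n_k,i}\|\le e_{n_k,i}+\|h_{n_k}-\bar z\|\to0.$$

Consequently $s_{n_k,i}\to\pi_i\bar z$. Operators of types (b) and (c) have closed graphs by Lemma 2.3. Thus $0\in M_i\pi_i\bar z$ for every type, and $\bar z\in\Gamma$. The last assertion follows from $\|\bar z-u\|\le\operatorname{dist}(u,\Gamma_0)$. □

**Remark 3.7** For finitely many constraints of types (a) and (c), the constants need not be known. List all rational choices of $R>0$, of $\rho_i<0$ for type (a), and of $0\le\rho_i<\lambda_i$, $\beta_i\in(0,1]$, $\vartheta_i\in(0,1)$ for type (c). Run Algorithm 3.5 with the first choice. Restart with the next one whenever (3.4) fails or $C_n$ has no point within distance $R$ of $u$.

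Under the hypotheses of Theorem 3.6 some choice never fails, so there are finitely many restarts. The proof above applies to any run that passes both tests forever. Hence the last run converges strongly to a point of $\Gamma$.

We turn to the necessity of $\rho\mu<1$. A *method* for a problem with an unknown operator draws a random seed and then makes a sequence of queries, which are answered exactly. After each answer it produces an output. Queries and outputs are arbitrary measurable functions of the seed and the answers received so far. Memory and computation are unlimited, and a query may be any point of the space. An algorithm that makes finitely many queries per iteration fits this definition by repeating its outputs.

**Lemma 3.8** *There are a separable Hilbert space $X$ and $b\in\ell^2$ with the following property. Consider all linear $E:X\to\ell^2$ with $\|E\|\le1$ and $b\in E(X)$. No method that queries values of $E$ produces, for every such $E$ and with probability at least $3/4$, a sequence converging weakly to a solution of $Ex=b$.*

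*Proof* The notation of this proof is local. Suppose that such a method exists.

*Step 1: the equations.* Let $X=\mathbb R\oplus\ell^2\oplus\ell^2\oplus\cdots$, with elements $x=(\xi,u_1,u_2,\dots)$. For a bounded sequence $a=(a_k)$ in $\ell^2$, put

$$(E_ax)_k=\tfrac14\big(\langle a_k,u_k\rangle-2^{-k}\xi\big),\qquad b_k=-\tfrac14(-1)^k2^{-k}.$$

Then $\|E_a\|\le1$ if $\sup_k\|a_k\|\le2$, and $E_ax=b$ means

$$\langle a_k,u_k\rangle=2^{-k}\big(\xi-(-1)^k\big)\qquad(k\ge1).\tag{3.12}$$

Let $(e_i)$ be the standard basis of $\ell^2$, and put $e_\infty=0$. Take independent centered Gaussian vectors $g_k\in\ell^2$, independent of the seed, with injective covariances $\Sigma_k$ and $\mathbb E\|g_k\|^2\le8^{-k}/10$. For $j=(j_k)\in(\mathbb N\cup\{\infty\})^{\mathbb N}$, we run the method on

$$a_k=g_k+e_{j_k}.$$

This sequence is almost surely bounded. By Markov's inequality, the event $\mathcal G=\{\|g_k\|\le2^{-k}\text{ for all }k\}$ has probability at least $9/10$. On $\mathcal G$ we have $\|E_a\|\le1$, and $\|a_k\|\ge1/2$ whenever $j_k<\infty$.

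We use three kinds of sequences $j$:

- $j$ is *finite* if all $j_k$ are finite;
- $j$ is *positive* if $j_k<\infty$ for all odd $k$ and $j_k=\infty$ for infinitely many even $k$;
- $j$ is *negative* if the same holds with the parities exchanged.

Suppose that $\mathcal G$ occurs. If $j$ is finite or positive, then (3.12) is solved by $\xi=1$, $u_k=0$ for even $k$, and $u_k=2^{1-k}a_k/\|a_k\|^2$ for odd $k$. If $j$ is negative, there is an analogous solution with $\xi=-1$.

When $j_k=\infty$, (3.12) forces $\|u_k\|\ge|\xi-(-1)^k|$. Since $\|u_k\|\to0$, every solution has $\xi=1$ for positive $j$ and $\xi=-1$ for negative $j$.

Let $\xi_n$ be the first coordinate of the $n$th output, and let $\mathbb P_j$ be the law of the run. By Fubini's theorem, each of the following holds with probability at least $\frac9{10}\cdot\frac34>\frac23$:

$$\xi_n\to1\ \ (j\text{ positive}),\qquad\xi_n\to-1\ \ (j\text{ negative}),\qquad\{\xi_n\}\text{ converges}\ \ (j\text{ finite}).\tag{3.13}$$

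*Step 2: the law of the answers.* Let $u_k^n$ be the $k$th vector component of the $n$th query. For each $k$, apply the Gram–Schmidt process to $u_k^1,u_k^2,\dots$ in the inner product $\langle\Sigma_k\cdot,\cdot\rangle$. If a vector lies in the span already constructed, use instead the first $e_i$ outside that span. This gives vectors $\hat u_k^1,\dots,\hat u_k^n$, orthonormal in that inner product, whose span contains $u_k^1,\dots,u_k^n$.

Put $\zeta^n=(\langle a_k,\hat u_k^n\rangle)_k$, and let $\mathcal F_n$ be generated by the seed and $\zeta^1,\dots,\zeta^n$. The first $n$ answers and outputs, and the vectors $\hat u_k^{n+1}$, are measurable functions of these data. These functions do not depend on $j$. We may therefore view every $\mathbb P_j$ as a measure on the same space of seeds and sequences $(\zeta^n)$.

The vectors $\hat u^n_k$ are $\mathcal F_{n-1}$-measurable, so the Gaussian conditioning formula applies inductively. Given $\mathcal F_{n-1}$, the $a_k$ are independent, and $a_k$ has the law of

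$$a_k'+\sum_{l<n}\big(\zeta_k^l-\langle a_k',\hat u_k^l\rangle\big)\Sigma_k\hat u_k^l,$$

where $a'$ is an independent copy of $a$. The sum is orthogonal to $\hat u_k^n$. Hence, given $\mathcal F_{n-1}$,

$$\zeta^n\sim\mathcal N(m^n(j)),\qquad m^n(j)=\big(\langle e_{j_k},\hat u_k^n\rangle\big)_k.\tag{3.14}$$

*Step 3: continuity in $j$.* Let $\mathbb P_\infty$ correspond to $j_k=\infty$ for all $k$. The coordinates of each $\hat u_k^n$ tend to zero, so we can choose integers $N_k$ with

$$\mathbb P_\infty\Big(\max_{n\le k}\ \sup_{i\ge N_k}|\langle e_i,\hat u_k^n\rangle|>2^{-k}\Big)\le2^{-k}.$$

By the Borel–Cantelli lemma, each event

$$Z_n=\Big\{\sum_k\sup_{i\ge N_k}\langle e_i,\hat u_k^n\rangle^2<\infty\Big\}\in\mathcal F_{n-1}$$

has $\mathbb P_\infty$-probability one. Let

$$\mathcal K=\prod_k\big(\{N_k,N_k+1,\dots\}\cup\{\infty\}\big),$$

where each factor is a one-point compactification. The space $\mathcal K$ is compact and metrizable. On $Z_n$, the map $j\mapsto m^n(j)$ is continuous from $\mathcal K$ to $\ell^2$, by dominated convergence.

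Fix $j\in\mathcal K$. The measures $\mathbb P_j$ and $\mathbb P_\infty$ agree on $\mathcal F_0$. If $\mathbb P_j\ll\mathbb P_\infty$ on $\mathcal F_{n-1}$, then $\mathbb P_j(Z_n)=1$, and (3.14) with Lemma 2.4 gives $\mathbb P_j\ll\mathbb P_\infty$ on $\mathcal F_n$. Thus $\mathbb P_j(Z_n)=1$ for all $n$.

Comparing the conditional laws (3.14) one step at a time gives, for $j'\in\mathcal K$,

$$d_{TV}\big(\mathbb P_j|_{\mathcal F_n},\mathbb P_{j'}|_{\mathcal F_n}\big)\le\sum_{l=1}^n\mathbb E_j\min\{1,\|m^l(j)-m^l(j')\|_{\ell^2}\}.$$

The right side tends to zero as $j'\to j$. Consequently the functions $p_n^\pm(j)=\mathbb P_j(\pm\xi_n>1/2)$ are continuous on $\mathcal K$.

*Step 4: the contradiction.* The positive sequences are dense in $\mathcal K$, and so are the negative ones. By (3.13), the open sets $\bigcup_{n\ge N}\{p_n^+>2/3\}$ and $\bigcup_{n\ge N}\{p_n^->2/3\}$ are therefore dense for every $N$. The finite sequences form a dense $G_\delta$ set.

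By Baire's theorem, there is a finite $j$ such that $p_n^+(j)>2/3$ infinitely often and $p_n^-(j)>2/3$ infinitely often. Each of the events "$\xi_n>1/2$ infinitely often" and "$\xi_n<-1/2$ infinitely often" then has $\mathbb P_j$-probability at least $2/3$. So $\{\xi_n\}$ diverges with probability at least $1/3$, contrary to (3.13). □

**Theorem 3.9** *Let $H$ be a separable infinite-dimensional Hilbert space, and let $\rho,\mu>0$ satisfy $\rho\mu\ge1$. Let $\mathcal L$ be the class of affine $\mu$-Lipschitz mappings $L:H\to H$ that have a zero and satisfy*

$$\langle Lz-Lz',z-z'\rangle\ge-\rho\|Lz-Lz'\|^2\qquad(z,z'\in H).$$

*No method that queries values of $L$ and of the resolvents $J_\theta^L$, $0<\theta<1/\mu$, produces, for every $L\in\mathcal L$ and with probability at least $3/4$, a sequence converging weakly to a zero of $L$.*

Each $L\in\mathcal L$ is maximally $\mu$-hypomonotone and demiclosed at zero, and all its zeros are $\rho$-Minty points. So $\rho\mu<1$ is the only assumption on the operators in Theorem 3.4(ii) that is missing.

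*Proof* Take $X$ and $b$ from Lemma 3.8, and identify $H$ with $X\oplus\ell^2\oplus\ell^2\oplus\cdots$. For $E$ as in that lemma, define

$$L(x,y_1,y_2,\dots)=\mu\,(0,\ Ex-b,\ y_1,\ y_2,\dots).$$

The zeros of $L$ are the points $(x,0)$ with $Ex=b$. If $z-z'=(x,y)$ and $v=Lz-Lz'$, then

$$\mu^2\|y\|^2\le\|v\|^2=\mu^2(\|Ex\|^2+\|y\|^2)\le\mu^2\|z-z'\|^2.$$

The first component of $v$ is zero, so

$$\langle v,z-z'\rangle\ge-\|v\|\,\|y\|\ge-\mu^{-1}\|v\|^2\ge-\rho\|v\|^2.$$

Thus $L\in\mathcal L$.

A value of $L$ requires one value of $E$. So does a resolvent, because $J_\theta^L(x,y)=(x,y')$ with

$$y_1'=y_1-\theta\mu(Ex-b),\qquad y'_{k+1}=y_{k+1}-\theta\mu y'_k.$$

The $X$-components of the outputs of a method for $\mathcal L$ would therefore contradict Lemma 3.8. □

**Remark 3.10**

(i) Theorem 3.4(ii) covers every problem considered in [9, Theorem 3.4]. Its demicontractive mappings have type (a). Its inclusions and variational inequalities have types (b) and (c) with $\rho_i=\mu_i=0$, and they are demiclosed at zero by Lemma 2.3. Demicontractivity and monotonicity give $\Gamma_0=\Gamma$. Our iteration differs from that of [9], and Example 5.1 shows that a change is needed.

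(ii) The range $\kappa<1$ of [9] and the Lipschitz case $\kappa=1$ of [8] extend to Lipschitz mappings with $(\kappa-1)(\ell-1)<2$. Here $\ell\ge1$ need only satisfy the one-sided bound $\langle Sx-Sy,x-y\rangle\le\ell\|x-y\|^2$.

(iii) A $\Lambda$-Lipschitz mapping is $\Lambda$-hypomonotone, so our range contains the range $\rho\Lambda<1$ of [20, 21]. For a single inclusion, Theorem 3.4 reaches it with one evaluation of $L$ per iteration. Theorem 3.9 shows that, for convergence of the iterates in infinite dimensions, the constant $1$ in that range cannot be improved or even attained.

## 4 Applications

**Multiple-sets split equality fixed point problems.** Consider the problem of finding

$$x\in\bigcap_k\operatorname{Fix}S_k,\qquad y\in\bigcap_k\operatorname{Fix}U_k\qquad\text{with}\qquad Ax=By.\tag{4.1}$$

**Corollary 4.1** *Let $\kappa,\ell\ge1$. Consider solvable problems (4.1) with countably many mappings, all $\ell$-Lipschitz and $\kappa$-demicontractive.*

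(i) *If $(\kappa-1)(\ell-1)<2$, then Algorithm 3.5, with every mapping activated infinitely often, converges strongly to the solution nearest to $u$. If in addition the families are finite and all $I-S_k$, $I-U_k$ are demiclosed at zero, then Algorithm 3.1 converges strongly to a solution.*

(ii) *If $(\kappa-1)(\ell-1)\ge2$, then no method that queries values of the mappings converges weakly to a solution with probability at least $3/4$ on every such problem. This holds already for $H_1=H_2=H_3=\ell^2$, $A=B=I$, and a single affine mapping.*

*Proof* Put $\rho=(\kappa-1)/2$ and $\mu=\ell-1$. For each of the mappings $S$, the operator $I-S$ is $(\ell+1)$-Lipschitz and $\mu$-hypomonotone, and its zeros are $\rho$-Minty points. In case (i), all constraints have type (c) with $K_i=0$, and $\Gamma_0=\Gamma$. Theorems 3.6 and 3.4 apply.

In case (ii), $\rho\mu\ge1$. For each $L\in\mathcal L$, the mapping $S=I-L$ is $\ell$-Lipschitz and $\kappa$-demicontractive. Theorem 3.9 applies. □

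**The role of the adjoints.** The algorithms of [4, 5, 9] avoid the norms of the linear operators but still use their adjoints. The next result shows that the adjoints cannot also be removed.

**Corollary 4.2** *In separable infinite-dimensional Hilbert spaces, consider the solvable problems of finding $x\in Q_1$ and $y\in Q_2$ with $Ax=By$, where $Q_1,Q_2$ are closed and convex. No method that accesses $A$ only through values $Ax$ converges weakly to a solution with probability at least $3/4$ on all of them. This holds even if $Q_1$, $Q_2$, $B$ and the bound $\|A\|\le1$ are known.*

*Proof* In Lemma 3.8, take $A=E$, $B=I$, $Q_1=X$ and $Q_2=\{b\}$. □

## 5 Numerical example

The following example can be checked by hand.

**Example 5.1** Let $H_1=\mathbb C\times\mathbb R\times\mathbb R$, viewed as $\mathbb R^4$, and let $H_2=H_3=\mathbb R$. Put

$$A(p,r,t)=t,\qquad B=I,\qquad S(p,r,t)=\big((3+\mathrm i)p,\,-2r,\,t\big).$$

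With $x\in\operatorname{Fix}S$ as the only constraint, $\Gamma=\{((0,0,t),t):t\in\mathbb R\}$. For $L=I-S$, $x=(p,r,t)$ and $q\in\operatorname{Fix}S$,

$$\langle Lx,x-q\rangle=-2|p|^2+3r^2,\qquad\|Lx\|^2=5|p|^2+9r^2.$$

The best constants are $\rho=2/5$, $\mu=2$ and $\Lambda=3$. Thus $\kappa=9/5$ and $\rho\Lambda=6/5$, so the example lies outside the ranges of [8, 9] and outside the range $\rho\Lambda<1$. However, $\rho\mu=4/5<1$.

Take $\psi=0$ and $\gamma_n=0$. In the algorithm of [9], with all other constraints trivial, the first coordinate obeys

$$p_{n+1}=(1-\sigma_n)\big(1+a_n(2+\mathrm i)\big)p_n,$$

where $a_n$ is the total weight given to $S$. If $p_1\ne0$, $\inf a_n>0$ and $\sigma_n\to0$, then $|p_n|\to\infty$.

In Algorithm 3.1, activate the constraint at every step and take $\lambda=0.45$ and $\beta=0.1$. Then (3.1) gives $\vartheta^2=0.990225<0.996^2$. So $\alpha=0.996$, $\eta_0=\eta_1=0.002$ and $\sigma_n=1/(n+1)$ are admissible. By Theorem 3.4, the iterates converge to the minimum-norm solution from every starting point.

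## 6 Conclusion

Strong convergence for split equality variational inequality, inclusion and fixed point problems extends to hypomonotone constraints with a weak Minty constant satisfying $\rho\mu<1$. For Lipschitz demicontractive mappings, this is the region $(\kappa-1)(\ell-1)<2$. The inertial viscosity algorithm covers this region under the hypotheses of Theorem 3.4(ii). It uses bounds on the constants, and its admissible steps become small near the boundary. The projection variant needs fewer hypotheses but has growing memory.

On the boundary and beyond it, no method based on values and resolvents converges on all instances. This last statement concerns the worst case in infinite dimensions, and it does not exclude convergence in finite dimensions or on smaller classes of operators.
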